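# Convergence of Newton's method is undecidable for a strongly convex polynomial in two variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a strongly convex polynomial $f$ in two variables, with integer coefficients, such that no algorithm decides whether Newton's method for $\nabla f=0$ (undamped, in exact arithmetic) converges from a given rational point. It is undecidable even whether a given rational disc contains a convergent starting point, and the probability of convergence from a random point of a fixed disc is a noncomputable number. For the question about discs, two variables are the fewest possible: the corresponding question for polynomials in one variable and nondegenerate intervals is decidable. On a disc centered at the solution and containing all the orbits used, the ratio between the upper and lower bounds for the Hessian can be any number larger than 2, whereas the ratio 2 forces convergence.

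*Keywords:* Newton's method; Semilocal convergence; Region of accessibility; Convex polynomials; Undecidability

*AMS classification:* 65H10, 03D35, 37E30

## 1. Introduction

Let $F:\mathbb R^N\to\mathbb R^N$ be a polynomial map with rational coefficients, where $\mathbb R^N$ carries the Euclidean norm. Newton's method for $F(x)=0$ is the iteration

$$x_{n+1}=G(x_n),\qquad G(x)=x-F'(x)^{-1}F(x). \tag{1.1}$$

The *region of accessibility* $A(F)$ is the set of points $x_0$ for which (1.1) is defined and converges to a zero of $F$.

Semilocal convergence theorems describe parts of $A(F)$. The theorem of Kantorovich [10] uses a Lipschitz constant of $F'$. Extending a result of Huang [9], Gutiérrez [7] assumes instead that, with $\Gamma_0=F'(x_0)^{-1}$,

$$\|\Gamma_0F(x_0)\|\le a,\quad \|\Gamma_0F''(x_0)\|\le b,\quad \|\Gamma_0(F''(x)-F''(x_0))\|\le k\|x-x_0\| \tag{1.2}$$

on a convex domain $\Omega_0$. He obtains convergence if

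$$p(t)=a-t+\tfrac b2t^2+\tfrac k6t^3 \tag{1.3}$$

has a positive root and $B(x_0;\bar t)\subseteq\Omega_0$, where $\bar t$ is the positive critical point of $p$. He also shows that each of the two theorems accepts starting points which the other rejects. This raises the question whether refining and combining such criteria can ever produce a test that recognizes $A(F)$ exactly, at least for small and well conditioned problems.

In the real-number model of computation, $A(F)$ can be undecidable already for $N=1$ [2]. The reason is the topology of the exceptional set, and the argument gives no information on rational inputs or on approximating $A(F)$. We use ordinary Turing computability.

Turing machines have been simulated by piecewise affine and smooth planar maps [15], by analytic maps built from trigonometric functions [11], and by an analytic diffeomorphism of $S^{17}$ [3]. Graça and Zhong [6] obtained a noncomputable basin of attraction for an analytic map of $\mathbb R^3$. Recent undecidability results for algebraic and polynomial dynamics are [1, 8, 16]. These constructions rely on nonalgebraic maps or on additional coordinates. Here we have only two coordinates and a rational map, which must also be the Newton map of a strongly convex function.

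In this paper we show that such a map can simulate any register machine, on open sets of starting points inside a bounded region (Theorem 2.6). For one fixed $F=\nabla f$, it is then undecidable whether a rational disc meets $A(F)$. For $N=1$ we give an algorithm that decides whether a nondegenerate rational interval meets $A(F)$ (Theorem 2.7). In Section 3 we draw consequences for semilocal theorems. In particular, if $a,b,k$ are positive rationals and (1.3) has no positive root, convergence is undecidable for planar polynomial systems, of unrestricted degree, that satisfy (1.2).

The arithmetic form of the machines is due to Minsky [14] and Conway [5]. Storing a counter in the logarithm of a coordinate also occurs in [8, 16], and steering an open set through repeated passages near a saddle goes back at least to Colli and Vargas [4]. The ingredients specific to our proof are a planar network of saddles that corrects its own errors, and an identity that makes circles exactly invariant under Newton's method. The instructions of the machine are stored in the eigenvalues of the operator used in [7],

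$$G'(x)=L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x).$$

## 2. Main results

An *arithmetic machine* has finitely many states $\nu$ and one register, which holds an integer $n\ge0$. Each state has positive integers $d_\nu,m_\nu$. For each residue $0\le i<d_\nu$ it has an integer $c_{\nu i}\ge0$ and a successor $\nu_i$, which is a state or the symbol "halt". One step is

$$(\nu,\ d_\nu j+i)\longmapsto(\nu_i,\ m_\nu j+c_{\nu i}). \tag{2.1}$$

We place the states in a plane with coordinates $(\xi,\eta)$. The *grid lines* are the vertical lines $\xi=1,\dots,Q$ and the horizontal lines $\eta=0$ and $\eta=\pi$.

**Lemma 2.1.** *Let $E\subseteq\mathbb N$ be recursively enumerable. There is an arithmetic machine, with a state $\nu_*$, that halts from $(\nu_*,2^e)$ if and only if $e\in E$. Its states are the $2Q$ crossing points of a grid. At each state one of the two grid lines is called incoming and the other outgoing, and:*

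(i) *the outgoing line of $\nu$ is the incoming line of each of its successor states;*

(ii) *if "halt" is a successor of $\nu$, the outgoing line of $\nu$ is horizontal.*

**Proof.** The set $E$ is the halting set of a register machine started with contents $(e,0,\dots,0)$; see [14]. Encode the contents as the exponents of the primes $2,3,5,\dots$ in $n$. For the register attached to a prime $P$:

- an increment is (2.1) with $(d,m,c)=(1,P,0)$;
- a zero test has $d=m=P$ and $c_i=i$, and branches according to whether $i=0$;
- a decrement of a nonzero register has $(d,m,c)=(P,1,0)$.

Take two copies of every state, labelled $0$ and $\pi$, and let each step change the label. Number the resulting states $q=1,\dots,Q$, and let $s(q)$ be the label of $q$.

Put the instruction of $q$ at $(q,s(q))$, with vertical incoming line. At $(q,\pi-s(q))$ put an idle instruction, $(d,m,c)=(1,1,0)$, with vertical outgoing line and successor $(q,s(q))$. Finally, redirect every transition from $q$ to $q'$ to the idle state $(q',\pi-s(q'))=(q',s(q))$. □

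We fix this machine. At a state $\nu=(q,s)$ consider the function $\xi-q$, together with $\eta$ if $s=0$, or $\pi-\eta$ if $s=\pi$. Of these two functions, let $u_\nu$ be the one that vanishes on the incoming line and $v_\nu$ the one that vanishes on the outgoing line. By Lemma 2.1(i), $u_{\nu_i}=v_\nu$.

Put $\rho=1/10$. Omitting the index $\nu$ from $u,v,d,m$, define

$$S_\nu=\{|u|\le\rho\,2^{-d+1/3},\ |v|\le2\rho\},$$

$$S_{\nu i}=\{\rho\,2^{-i-1/3}\le u\le\rho\,2^{-i+1/3},\ |v|\le2\rho\},\qquad 0\le i<d.$$

These rectangles are pairwise disjoint. On their union $\mathcal S$ we define a model map $T$.

- On $S_\nu$, it is the saddle $(u,v)\mapsto(2^du,2^{-m}v)$.
- If $\nu_i$ is a state, it sends $(u,v)\in S_{\nu i}$ to the point with $u_{\nu_i}=2^{-c_{\nu i}}v$ and $v_{\nu_i}=\rho$.
- If $\nu_i$ is "halt", then $T(\xi,\eta)=(-1,\eta)$ on $S_{\nu i}$.

The configuration $(\nu,n)$ is represented by the box

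$$C(\nu,n)=\{u_\nu=\rho\,2^{-n+\alpha},\ v_\nu=\rho\,2^{\beta}:\ |\alpha|\le\tfrac14,\ |\beta|\le\tfrac1{12}\}.$$

A halting configuration is represented by the strip $|\xi+1|\le\frac12$.

**Lemma 2.2.** *There is $\delta>0$ with the following property. Let $\tilde T$ be a $C^2$ map on $\mathcal S$ such that*

(a) $\|\tilde T-T\|_{C^2(\mathcal S)}<\delta$;

(b) *$\tilde T$ sends the points of $\mathcal S$ on any grid line into that line;*

(c) *$\tilde T'=T'$ at every state.*

*If $n=d_\nu j+i$, then $\tilde T^l(C(\nu,n))\subseteq\mathcal S$ for $0\le l\le j$, and $\tilde T^{j+1}$ maps $C(\nu,n)$ into the set that represents the next configuration.*

**Proof.** All constants below depend only on the machine. By (b), on $S_\nu$ we can write

$$\tilde T(u,v)=\big(u(2^d+A_1),\ v(2^{-m}+A_2)\big).$$

Here $A_1$ is the mean of $\partial_u(\tilde T-T)_1$ on the segment from $(0,v)$ to $(u,v)$, and $A_2$ is defined similarly. By (a) and (c), $|A_1|+|A_2|\le C\delta(|u|+|v|)$. So, for small $\delta$ and $u,v>0$, one step adds $d$ to $\log_2u$ and $-m$ to $\log_2v$, with errors at most $C'\delta(u+v)$.

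Start in $C(\nu,n)$, and let $l\le j$. If the errors accumulated in the first $l$ steps are at most $1/12$, the $l$th iterate satisfies

$$\Big|\log_2\frac{u_l}\rho+d(j-l)+i\Big|\le\frac13,\qquad \Big|\log_2\frac{v_l}\rho+ml\Big|\le\frac16. \tag{2.2}$$

It therefore lies in $S_\nu$ if $l<j$, and in $S_{\nu i}$ if $l=j$. Moreover $u_l+v_l\le2\rho(2^{l-j}+2^{-l})$, and the sum of these bounds over $l<j$ is at most $6\rho<1$. Thus, if $C'\delta\le1/12$, induction gives (2.2) for all $l\le j$, however large $j$ is.

If $\nu_i$ is "halt", the conclusion follows from (a). Otherwise, by (a) and (b), the next iterate has coordinates

$$u_{\nu_i}=v_j\,(2^{-c_{\nu i}}+O(\delta)),\qquad v_{\nu_i}=\rho+O(\delta).$$

For small $\delta$ this point has $|\alpha|\le\frac16+\frac1{12}=\frac14$ and $|\beta|\le\frac1{12}$ with respect to the configuration $(\nu_i,mj+c_{\nu i})$. □

Next we derive $T$ from a potential. Fix a smooth function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac14,\frac14]$ and supported in $[-\frac13,\frac13]$.

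**Lemma 2.3.** *There is a smooth function $\psi(\xi,\eta)$, even and $2\pi$-periodic in $\eta$ and supported in $0<\xi<Q+1$, such that $\psi=\psi_{\xi\xi}=0$ on the vertical grid lines and*

$$T=(\xi-4\psi_{\xi\xi},\ \eta-2\psi_{\xi\eta})\quad\text{on }\mathcal S. \tag{2.3}$$

**Proof.** On each rectangle, $T$ has the form $(T_1(\xi),T_2(\eta))$ with $T_1,T_2$ affine, and it preserves the grid lines that meet the rectangle. So it equals $(\xi-4\Phi_\xi,\eta-2\Phi_\eta)$ for a quadratic polynomial $\Phi$ that is even across those lines.

Multiply each of these polynomials by a cutoff function equal to 1 near its rectangle. Choose the cutoffs with disjoint supports, even across the grid lines that meet the rectangle, and zero near the other grid lines. Add the products on $0\le\eta\le\pi$, and extend the sum evenly and periodically in $\eta$. This gives a smooth function $\Phi$ that represents $T$ on all of $\mathcal S$ and has $\Phi_\xi=0$ on the vertical grid lines. Now take

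$$\psi(\xi,\eta)=\sum_{q=1}^Q\chi(\xi-q)\int_q^\xi\Phi(t,\eta)\,dt.\qquad\square$$

We shall realize $\tilde T$ as $-G$, where $G$ is the Newton map of a gradient. In polar coordinates $(r,\theta)$, the horizontal grid lines will be lines of symmetry and the vertical ones will be circles. The next identity makes the circles invariant. Note that its hypothesis is polynomial in $w$.

**Lemma 2.4.** *Let $f$ be smooth with positive definite Hessian, and let $G$ be the Newton map of $\nabla f$. Suppose that on the circle $r=R$, for some positive function $w(\theta)$,*

$$f=\text{const},\qquad f_r=w^2,\qquad f_{rr}=\frac{w^2+12w'^2}{2R}. \tag{2.4}$$

*Then $-G$ maps this circle into itself by $\theta\mapsto\theta-2\arctan(2w'/w)$.*

*If $f$ is also invariant under reflection in the line $\theta=\theta_0$, then $-G$ preserves that line and fixes $(R,\theta_0)$. Its derivative there, in polar coordinates, is*

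$$\operatorname{diag}\Big(-\frac{4R^2f_{rrr}}{w^2},\ 1-\frac{4w''}{w}\Big). \tag{2.5}$$

**Proof.** Put $W=w^2$. In the orthonormal polar frame at a point $x$ of the circle,

$$\nabla f=\begin{pmatrix}W\\0\end{pmatrix},\qquad f''=\frac1R\begin{pmatrix}(W^2+3W'^2)/(2W)&W'\\W'&W\end{pmatrix},\qquad \det f''=\frac{W^2+W'^2}{2R^2}.$$

Therefore

$$-G(x)=\frac{2RW}{W^2+W'^2}(W,-W')-(R,0)=R(\cos2\varphi,-\sin2\varphi),$$

where $\tan\varphi=W'/W=2w'/w$. This proves the first assertion.

On a line of symmetry, $G$ is the scalar Newton map of $f_r$, whose derivative is $f_rf_{rrr}/f_{rr}^2$. Since $w'(\theta_0)=0$ and both curves are invariant, (2.5) follows. □

For an even integer $K$, we identify the model plane with part of $\mathbb R^2$ by

$$\xi=K(r-1),\qquad\eta=K\theta.$$

The vertical grid lines become the circles of radii $r_q=1+q/K$. We call a function *symmetric* if it is even and $2\pi/K$-periodic in $\theta$. Such a function satisfies $f(-x)=f(x)$, so its Newton map is odd. A *cosine polynomial* is a finite linear combination of the functions $\cos j\eta$, $j\ge0$. We write $\Delta$ for the disc $r\le1-1/(2K)$.

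**Lemma 2.5.** *Let $0<\mu<\frac12$ and $\kappa\mu>1$. For every large even $K$ there is a smooth symmetric function $f_K$ on $\mathbb R^2$, with Newton map $G_K$, such that:*

(i) *the eigenvalues of $f_K''$ lie in a compact subset of $(\mu,\kappa\mu)$;*

(ii) *$\|G_K(x)\|\le\vartheta\|x\|$ on $\Delta$, for some $\vartheta<1$;*

(iii) *$-G_K$, in the coordinates $(\xi,\eta)$, satisfies condition* (a) *of Lemma 2.2;*

(iv) *on each circle $r=r_q$, the functions $\partial_r^lf_K$, $0\le l\le3$, are cosine polynomials with rational coefficients; they satisfy* (2.4), *and the matrix* (2.5) *equals $T'$ at every state.*

**Proof.** *The radial part.* For small $\sigma>0$, choose a smooth function $\omega:[0,\infty)\to[\frac12,1]$ that equals $1$ outside $[1-\sigma,1+2\sigma]$, equals $\frac12$ on $[1,1+\sigma]$, and exceeds $\frac12$ on $[0,1)$. Define $\gamma$ by $\gamma(0)=0$ and

$$\gamma'(r)=r\exp\int_1^r\frac{\omega(t)-1}{t}\,dt.$$

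The function $\gamma(\|x\|)$ is smooth. Its Hessian has eigenvalues $\gamma'/r=1+O(\sigma)$ and $\gamma''=\omega\gamma'/r$. We fix $\sigma$ so that these lie in a compact subset of $(\mu,\kappa\mu)$. The Newton map of this function is

$$x\longmapsto\big(1-1/\omega(r)\big)x. \tag{2.6}$$

On $[1,1+\sigma]$ we have $\gamma'=r^{1/2}$, and (2.6) is $x\mapsto-x$.

*The data on the circles.* For each $q$ choose a rational number $g_q$ and cosine polynomials $w_q,z_q$ with rational coefficients, all depending on $K$, so that as $K\to\infty$

$$K^3(g_q-\gamma(r_q))\to0,\qquad K^2(w_q-r_q^{1/4})\to\tfrac12\psi_\xi(q,\cdot),\qquad z_q\to\psi_{\xi\xi\xi}(q,\cdot)-\tfrac14. \tag{2.7}$$

The last two limits are taken in $C^5$ with respect to $\eta$. Dots will denote derivatives in $\eta$.

At a state, $T'=\operatorname{diag}(\lambda_1,\lambda_2)$ has rational entries. We require that, at both states $(q,0)$ and $(q,\pi)$,

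$$4K^2\ddot w_q=(1-\lambda_2)w_q,\qquad 4r_q^2z_q=-\lambda_1w_q^2. \tag{2.8}$$

By (2.3), $\lambda_1=1-4\psi_{\xi\xi\xi}$ and $\lambda_2=1-2\psi_{\xi\eta\eta}$. So (2.7) implies (2.8) up to errors $o(1)$.

To remove these errors, add $K^{-2}(s\cos\eta+t\cos2\eta)$ to $w_q$. The first equation of (2.8), at $\eta=0$ and $\eta=\pi$, is a rational linear system for $(s,t)$. Its right side tends to zero, and its matrix tends to the invertible matrix $-4\left(\begin{smallmatrix}1&4\\-1&4\end{smallmatrix}\right)$. Hence it has a rational solution that tends to zero. Then correct $z_q$ in the same way by a combination of $1$ and $\cos\eta$. Now (2.7) and (2.8) both hold.

Set

$$(J_{q0},J_{q1},J_{q2},J_{q3})=\Big(g_q,\ w_q^2,\ \frac{w_q^2+12K^2\dot w_q^2}{2r_q},\ z_q\Big),$$

$$\varepsilon_{ql}=K^{3-l}\big(J_{ql}-\gamma^{(l)}(r_q)\big)-\partial_\xi^l\psi(q,\cdot).$$

Then $\varepsilon_{ql}\to0$ in $C^4$. For $l=0,1,3$ this follows from (2.7), since $\psi(q,\cdot)=0$ and $\gamma'''(r_q)\to-\frac14$. For $l=2$ we use $\psi_{\xi\xi}(q,\cdot)=0$ and

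$$J_{q2}-\gamma''(r_q)=\frac{w_q^2-r_q^{1/2}+12K^2\dot w_q^2}{2r_q}=O(K^{-2}).$$

*The function $f_K$.* Define

$$\psi_K=\psi+\sum_q\chi(\xi-q)\sum_{l=0}^3\varepsilon_{ql}(\eta)\frac{(\xi-q)^l}{l!},\qquad f_K=\gamma(r)+K^{-3}\psi_K(\xi,\eta).$$

Then $\psi_K\to\psi$ in $C^4$, and $\partial_r^lf_K=J_{ql}$ on $r=r_q$. Together with (2.8), this gives (iv). Since $f_K=\gamma$ for $r\le1$, (2.6) gives (ii).

For $0\le\xi\le Q+1$ we have, in the polar frame,

$$\nabla f_K=(r^{1/2},0)+O(K^{-2}),\qquad f_K''=r^{-1/2}\operatorname{diag}(\tfrac12,1)+K^{-1}\psi_K''+O(K^{-2}).$$

Here $\psi_K''$ is the Hessian in $(\xi,\eta)$, and the remainders are measured in $C^2$ with respect to $(\xi,\eta)$. Elsewhere $f_K=\gamma$, so (i) follows. Inverting the matrix, we obtain in the frame at $x$

$$-G_K(x)=(r,0)-K^{-1}\big(4\,\partial_\xi^2\psi_K,\ 2\,\partial_\xi\partial_\eta\psi_K\big)+O(K^{-2}).$$

In the coordinates $(\xi,\eta)$, therefore, $-G_K$ tends to the map (2.3) in $C^2(\mathcal S)$. This proves (iii). □

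**Theorem 2.6.** *Let $E\subseteq\mathbb N$ be recursively enumerable and let $\kappa>2$. There are a polynomial $f\in\mathbb Z[x_1,x_2]$, a number $\mu>0$, and a computable sequence of closed discs $D_e\subset B(0;2)$, with rational centers and positive rational radii, such that:*

(i) *$\nabla f(0)=0$, $f''\succeq\mu I$ on $\mathbb R^2$, and $f''\preceq\kappa\mu I$ on $\overline{B(0;2)}$;*

(ii) *every Newton sequence for $\nabla f=0$ that starts in some $D_e$ remains in $B(0;2)$;*

(iii) *if $e\in E$, the Newton sequence converges to $0$ from every point of $D_e$; if $e\notin E$, it converges from no point of $D_e$.*

**Proof.** Choose $\mu\in(1/\kappa,\frac12)$. Fix $K>Q+1$ and $f_K$ as in Lemma 2.5. We replace $f_K$ by a polynomial without changing the data in part (iv) of that lemma.

*Interpolation.* The symmetric polynomials are the linear combinations of

$$r^{2i+jK}\cos jK\theta=(x_1^2+x_2^2)^i\operatorname{Re}\,(x_1+\sqrt{-1}\,x_2)^{jK},\qquad i,j\ge0,$$

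and these have integer coefficients. Apply Hermite interpolation in $r^2$, at the positive rational nodes $r_q^2$, to each frequency $j$ separately. We obtain a symmetric polynomial $f_1$ with rational coefficients whose radial derivatives of orders $0$ to $3$ agree with those of $f_K$ on all the circles. Hence

$$f_K=f_1+\Pi^4h,\qquad \Pi=\prod_q(r^2-r_q^2),$$

with $h$ smooth and symmetric.

Approximate $h$ by a polynomial in $C^4(\overline{B(0;3)})$, average over the symmetry group, and make the coefficients in the above basis rational. Call the result $h_1$. Then $f_2=f_1+\Pi^4h_1$ is as close to $f_K$ in $C^4(\overline{B(0;3)})$ as we wish.

*Global convexity.* Put

$$f=f_2+\phi_M,\qquad \phi_M=\Pi^4\,(r/3)^{2M}.$$

As $M\to\infty$, $\phi_M\to0$ in $C^4(\overline{B(0;2)})$. For $r\ge2$, the function $\Pi^4$ is positive, increasing and convex in $r$. So both Hessian eigenvalues of $\phi_M$, namely $\phi_M''$ and $\phi_M'/r$, are at least

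$$\tfrac{2M}{9}\,\Pi(2)^4\,(r/3)^{2M-2}.$$

For $2\le r\le3$ this is positive and $f_2''\succeq\mu I$. For $r\ge3$ it exceeds $\mu+\|f_2''\|$ once $M$ is large, because $f_2$ is a fixed polynomial. Thus (i) holds, and $f$ can be taken arbitrarily close to $f_K$ in $C^4(\overline{B(0;2)})$.

*The Newton map.* Let $G$ be the Newton map of $\nabla f$. By closeness, $-G$ satisfies condition (a) of Lemma 2.2. Since $f$ is symmetric and has the same data as $f_K$ on the circles, Lemma 2.4 gives (b) and (c). Moreover,

$$G(x)=f''(x)^{-1}\int_0^1\big(f''(x)-f''(tx)\big)\,dt\;x. \tag{2.9}$$

The matrix in (2.9) depends continuously on $f$ in $C^2$. So Lemma 2.5(ii) gives $\|G(x)\|\le\vartheta'\|x\|$ on $\Delta$, for some $\vartheta'<1$.

The box $C(\nu_*,2^e)$ is an annular sector with computable corners, so we can compute a rational disc $D_e$ inside it. As $G$ is odd, $G^n=(-1)^n(-G)^n$. We now apply Lemma 2.2 to $-G$.

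If $e\in E$, the orbit of any point of $D_e$ stays in $\mathcal S\cup(-\mathcal S)$ until it reaches $|\xi+1|\le\frac12$. It is then in $\Delta$, and it converges to $0$. If $e\notin E$, the orbit stays forever in $\mathcal S\cup(-\mathcal S)$, where $1<r<2$. It cannot converge, since $0$ is the only fixed point of the continuous map $G$.

Finally, multiplying $f$ and $\mu$ by a common denominator of the coefficients of $f$ does not change $G$. □

**Note.** The proof of (ii) and (iii) uses only three facts: $F=\nabla f$ is odd, it is close to $\nabla f_K$ in $C^3(\overline{B(0;2)})$, and $-G$ satisfies (b) and (c). The even polynomial

$$\Theta=\Pi\cdot\operatorname{Im}\,(x_1+\sqrt{-1}\,x_2)^K$$

vanishes on all the grid curves. So (ii) and (iii) remain true for $F+\Theta^3h$, whenever the map $h$ is odd and small enough in $C^3(\overline{B(0;2)})$.

We now show that one variable is not enough. We use two known theorems.

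- First-order statements about the real numbers with rational coefficients are decidable (Tarski [17]).
- A nonconstant real-analytic map of the circle has no wandering intervals: if the iterates of a nondegenerate interval are pairwise disjoint, they converge to a periodic orbit ([12]; [13, Chapter IV, Theorem A]).

**Theorem 2.7.** *There is an algorithm which, given a nonconstant $F\in\mathbb Q[x]$ and a nondegenerate compact interval $I$ with rational endpoints, decides whether $I$ meets $A(F)$.*

**Proof.** We may assume that $\deg F\ge2$. Then $G$ extends to a nonconstant rational map of the circle $\mathbb R\cup\{\infty\}$, and each real zero of $F$ is an attracting fixed point. Compute a rational $\varepsilon>0$ such that $|G'|<1$ on the closure of the open $\varepsilon$-neighborhood $U$ of the real zeros.

The open set $A'=\bigcup_nG^{-n}(U)$ contains $A(F)$. The difference is countable, since it consists of iterated preimages of zeros of $F'$. So $I$ meets $A(F)$ if and only if it meets $A'$.

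For $n=1,2,\dots$, the algorithm tests two first-order statements:

- $(Y_n)$: $G^n(I)$ meets $U$.
- $(N_n)$: there is a union $V$ of $n$ closed arcs such that $I\subseteq V$, $G(V)\subseteq V$ and $V\cap U=\emptyset$.

Some $(Y_n)$ holds exactly when $I$ meets $A'$, and any $(N_n)$ excludes this. It remains to find $V$ when $I\cap A'=\emptyset$.

Suppose first that $G^j(I)$ meets $G^{j+P}(I)$ for some $j\ge0$ and $P\ge1$. Then $\bigcup_iG^{l+iP}(I)$ is connected for each $l\ge j$. So the forward orbit of $I$ has finitely many components, and its closure serves as $V$.

Otherwise the iterates of $I$ are pairwise disjoint. Then $H^n(I)\to c$ for some iterate $H=G^P$ and some fixed point $c$ of $H$. We have $c\notin A'$ because $A'$ is open, and $c\notin H^n(I)$ by disjointness.

Work in a local coordinate at $c$. Since $H$ is analytic and nonconstant, it maps each small one-sided neighborhood of $c$ to one side of $c$. After doubling $P$, we may assume that the intervals $H^n(I)$ eventually lie on a single side, say the right. On a small interval $(c,c']$, both $H(x)-c$ and $H(x)-x$ have constant nonzero sign. Convergence to $c$ forces $c<H(x)<x$ there.

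Thus $J=[c,c']$ is mapped into itself by $H$, and all its points tend to $c$, so $J\cap A'=\emptyset$. It also contains $H^n(I)$ for large $n$. We take for $V$ the union of $J,G(J),\dots,G^{P-1}(J)$ and finitely many iterates of $I$. □

## 3. Consequences and concluding remarks

From now on, $E$ is the halting set and $F=\nabla f$ is given by Theorem 2.6. This map has exactly one zero, and $F'$ is invertible everywhere. We denote the center of $D_e$ by $\zeta_e$.

**Corollary 3.1.**

(i) *The set $A(F)\cap\mathbb Q^2$ is recursively enumerable and complete. In particular, it is undecidable.*

(ii) *It is undecidable whether a rational disc meets $A(F)$, and the distance function to $A(F)$ is not computable.*

(iii) *The probability of convergence from a uniformly distributed point of $B(0;2)$ is not a computable number.*

(iv) *Let $\mathcal C\subseteq A(F)\cap\mathbb Q^2$ be decidable. No computable function of $e$ bounds, for all $e\in E$, the number of Newton steps needed to reach $\mathcal C$ from $\zeta_e$.*

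**Proof.** A point belongs to $A(F)$ if and only if some iterate lies in the interior of $\Delta$. Also, $\zeta_e\in A(F)$ if and only if $e\in E$. This gives (i). A bound as in (iv) would decide $E$, so (iv) follows too.

The disc $D_e$ meets $A(F)$ exactly when $e\in E$. The distance from $\zeta_e$ to $A(F)$ is zero in that case, and at least the radius of $D_e$ otherwise. This gives (ii).

For (iii), let $A_0=A(F)\cap B(0;2)$. By Tarski's theorem we can enumerate the closed rational squares in $B(0;2)$ that some $G^n$ maps into $\Delta$. Their union is $A_0$. If the area of $A_0$ were computable, we could find a finite union $U$ of these squares with $\operatorname{area}(A_0\setminus U)<\operatorname{area}(D_e)$. Then $e\in E$ if and only if $U$ meets $D_e$, and $E$ would be decidable. □

By Tarski's theorem, part (iv) applies to the rational points accepted by the theorem of Kantorovich or of Gutiérrez, with a ball as domain, and to any finite combination of such tests. Every convergent sequence eventually passes these tests, since the zero is simple. There is no computable bound on the number of steps this takes.

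The restriction $\kappa>2$ in Theorem 2.6 cannot be relaxed, as the following standard estimate shows.

**Proposition 3.2.** *Let $f$ be of class $C^2$, with $\nabla f(0)=0$. Suppose that $\mu I\preceq f''\preceq2\mu I$ on a closed disc centered at $0$, where $\mu>0$. Then Newton's method converges to $0$ from every point of that disc.*

**Proof.** The integrand in (2.9) has norm at most $\mu$, is continuous, and vanishes at $t=1$. Hence $\|G(x)\|<\|x\|$ for $x\ne0$. The norms of the iterates decrease, so any limit point $y$ satisfies $\|G(y)\|=\|y\|$. Therefore $y=0$. □

We return to the hypotheses (1.2). When (1.3) has a positive root, they imply convergence [7]. When it has none, convergence is undecidable already in the plane. In the next statement the map is part of the input. It need not be a gradient, and its degree is not bounded.

**Theorem 3.3.** *Let $a,b,k$ be positive rational numbers such that* (1.3) *has no positive root. Then no algorithm decides, for polynomial maps of $\mathbb R^2$ with rational coefficients, whether Newton's method converges from $x_0=0$. This remains true under the promise that all the iterates are defined, and that* (1.2) *holds on an open rectangle containing both $B(x_0;\bar t)$ and all the iterates.*

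**Proof.** *A scalar sequence that jumps far.* Decrease $b,k$ slightly to positive numbers $b',k'$ for which (1.3) still has no positive root. Put

$$p_s(t)=s-t+\tfrac{b'}2t^2+\tfrac{k'}6t^3.$$

Let $\tau$ be its positive critical point, and let $s^*<a$ be the value of $s$ for which $\tau$ is a double root.

There is a number $\tau_1$ such that, for every $s\in[s^*,a]$, some smooth function $\phi_s$ satisfies

$$\phi_s=p_s\ \text{ for }t\le\tau,\qquad \phi_s=0\ \text{ for }t\ge\tau_1,\qquad |\phi_s''(t)-b'|\le k'|t|.$$

To obtain it, first cut $p_s''$ off to zero beyond $\max(\tau,b'/k')$. This respects the inequality and makes the function affine for large $t$. Then multiply by $\chi(t/\tau_1)$ for $t\ge0$. For large $\tau_1$, the second derivative is $O(1/\tau_1)$ where this factor differs from 1.

Let $t_j$ be the Newton sequence of $p_s$ from $t_0=0$. Fix $s_1\in(s^*,a)$. For $s=s_1$, each step taken in $[0,\tau)$ has length at least $s_1-s^*$, so there is a first index $j_1$ with $t_{j_1}\ge\tau$. For $s=s^*$, the whole sequence stays below $\tau$.

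Let $s_2\in(s^*,s_1]$ be the least value of $s$ at which some $t_j$ with $j\le j_1$ reaches $\tau$. As $s\uparrow s_2$, that $t_j$ tends to $\tau$ from below, and $p_s(t_j)\to s_2-s^*>0$. Hence $t_{j+1}\to+\infty$. We can therefore fix $s<a$ and $n$ such that

$$0=t_0<\dots<t_{n-1}<\tau,\qquad t_n>\tau_1.$$

*Joining the sequence to the machine.* After a rational rotation, we may assume that the $x_1$-axis is not one of the lines on which $\Theta$ vanishes. Choose an integer $X\ge5$ such that $\Theta\neq0$ where $|x_1|\ge X-2$ and $|x_2|\le3$. Let

$$\Omega=\{|x_1|<X+1,\ |x_2|<3\}.$$

Given $e$, write $\zeta_e=(\zeta',\zeta'')$. Take an odd smooth map equal to $F$ for $|x_1|\le X-2$ and to $x-\zeta_e$ for $x_1\le-X+1$. Let $\ell>0$ be a small rational number with $\ell t_n<1$ and $\ell\bar t<1$, and let $\Lambda$ be large. Subtract the term

$$\big(\Lambda\,\phi_s((x_1+X)/\ell),\ 0\big),$$

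and make the corresponding change on the right so that the map stays odd. Call the result $\hat F$.

Use the variable $y=(x-(-X,\zeta''))/\ell$. For $y_1\le1/\ell$,

$$\hat F=\big(\ell y_1-X-\zeta'-\Lambda\phi_s(y_1),\ \ell y_2\big),$$

and $\Gamma_0=\operatorname{diag}(\Lambda+\ell,\ell)^{-1}$ at $y=0$. As $\Lambda\to\infty$, the first quantity in (1.2) tends to $s<a$. The other two inequalities hold with $b',k'$ for $y_1\le1/\ell$. In the rest of $\Omega$ we have $\|\Gamma_0\hat F''\|=O(\ell)$, uniformly in $\Lambda\ge1$, and $\|y\|\ge1/\ell$. So the third inequality holds there too when $\ell$ is small.

For large $\Lambda$, the first Newton iterates from $y=0$ are close to $(t_j,0)$, $j\le n$. Near the $n$th iterate the map is $x-\zeta_e$. The next iterate is therefore $x=\zeta_e$.

*Polynomial approximation.* On $\overline\Omega$ we have $\hat F=F+\Theta^3h$, where $h$ is odd, smooth, and zero on $\overline{B(0;2)}$. Replace $h$ by an odd polynomial map with rational coefficients that is close to it in $C^3(\overline\Omega)$. Because $s<a$, $b'<b$ and $k'<k$, the new map satisfies (1.2) in the variable $y$. Its Newton sequence reaches $D_e$ without leaving $\Omega$. By the Note after Theorem 2.6, it converges if and only if $e\in E$.

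The smallness required in the Note, the inequalities (1.2), and arrival in $D_e$ through $\Omega$ after a given number of steps can all be checked by Tarski's theorem. A suitable $\ell$ and polynomial map can thus be found from $e$ by exhaustive search. This reduces $E$ to the stated problem. □

Our results concern the undamped iteration in exact arithmetic. They do not say that the equations are hard to solve, since the solution in Theorem 2.6 is the origin. The degree of $f$ is large, and we have not estimated it.

We leave two questions open. The first is whether convergence from a *single* rational point is decidable in one variable, since Theorem 2.7 needs an interval. The second is whether undecidability occurs, in some dimension, for a strongly convex polynomial of degree four, in which case (1.2) holds on the whole space for suitable constants.
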